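# Near-Optimal Risk Bounds of Online Learning Processes for Unknown Lévy Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lévy process is neither stationary nor mixing, and its path need never return to the region where it has been observed. We prove that one can nevertheless learn from a single path, with no knowledge of the process and no condition on it. Consider a translation-invariant class of VC dimension $d$, such as halfspaces or a neural network architecture. With high probability, one learner makes $O(d^2\log^6N)$ mistakes in $N$ rounds, simultaneously for all targets in the class. For arbitrary outputs, which may depend on the future of the path, the excess risk is $O(d\log^3N/\sqrt N)$, and it is $O(d^2\log^6N/N)$ for the square loss. These bounds hold for every process with exchangeable increments and are optimal up to logarithmic factors. Thus $d^2$ takes the place that $d$ has for i.i.d. samples. Without translation invariance, a class of VC dimension one can force linearly many mistakes. Finally, a translation-invariant binary class is learnable along a given Lévy process if and only if its VC entropy along the path is sublinear, and a single learning rule succeeds whenever this holds.

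**Keywords:** Lévy process, exchangeable increments, risk bound, online learning, VC dimension, sequential cover

## 1. Introduction

For i.i.d. samples, the VC dimension determines how well a class can be learned, whatever the distribution (Vapnik and Chervonenkis, 1971). For arbitrary sequences this fails, and even thresholds on the line cannot be learned (Littlestone, 1988). A basic problem is to find the dependent processes for which a distribution-free VC theory survives. The usual approaches assume mixing (Yu, 1994), or pay for sequential complexities and a measure of nonstationarity (Kuznetsov and Mohri, 2015).

Zhang and Tao (2013) posed this problem for an unknown Lévy process and proposed exchangeable increments as the next case to study. Their bounds require smooth losses and conditions on the characteristic triplet. They also contain a discrepancy term that in general does not vanish as the sample grows.

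The strongest related results concern online prediction. Lazaric and Munos (2009) treated i.i.d. inputs with adversarial outputs. Wu et al. (2023) introduced stochastic sequential covers, and Wu and Szpankowski (2026) obtained covers of log-size $O(d\log N)$ when the inputs themselves are exchangeable. Dependent inputs have been handled under smoothness conditions (Haghtalab et al., 2024; Blanchard et al., 2026), for a known law (Rakhlin et al., 2011), and for particular classes along walks on the hypercube (Bartlett et al., 1994). Voitovych et al. (2026) learn every VC class along any process that the learner can simulate, up to a Kullback–Leibler error. Their results include unknown Gaussian linear systems.

An unknown Lévy process fits none of these settings. Its jumps may be singular and heavy-tailed, and one path does not determine its law accurately enough to simulate it. We know of no earlier polylogarithmic mistake bound that holds for all random walks, even for halfspaces.

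### 1.1 Overview of Main Results

Our main result, Theorem 8, gives a sequential cover of log-size $O(d^2\log^6N)$ for every translation-invariant class of VC dimension $d$. The same cover works for all processes with exchangeable increments. Theorem 9 derives risk bounds for classification and regression. They have no discrepancy term and do not involve the triplet.

Three further theorems give the limits of this result. Theorem 10 gives a necessary and sufficient condition for learning along a fixed Lévy process. Theorem 11 shows that translation invariance cannot be dropped. Theorem 12 shows that the quadratic dependence on $d$ is necessary.

The learner uses an old piece of the path as a substitute for the unseen future. The difficulty is that this piece also helped determine the present position, and that the target may depend on the whole path. We handle both dependencies with a deviation inequality and a symmetrization across dyadic time scales.

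### 1.2 Organization of the Paper

Section 2 states the problem and Section 3 collects background. Section 4 presents the two inequalities, and Section 5 the risk bounds. Section 6 treats convergence and optimality, and Section 7 concludes. All proofs are in the appendices.

## 2. Problem Setup

Let $\{X_t\}_{t\ge0}$ be a Lévy process in $\mathbb R^I$, observed at times $t_0<\dots<t_N$, and put $x_n=X_{t_n}$. The output space $\mathcal Y$ is $[0,1]$ or $\{0,1\}$. Let $\mathcal G$ be a nonempty class of functions $\mathbb R^I\to\mathcal Y$, and let $\ell:[0,1]^2\to[0,1]$ be a continuous loss.

In round $n$, the learner computes $\hat y_n\in[0,1]$ from $x_0,\dots,x_n$ and $y_1,\dots,y_{n-1}$, and then sees $y_n$. It knows $\mathcal G$ and $N$, but not the law of the process. As in Wu et al. (2023), we study

$$
\mathrm{Reg}_N:=\sup_{y\in\mathcal Y^N}\Big\{\sum_{n=1}^N\ell(\hat y_n,y_n)-\inf_{g\in\mathcal G}\sum_{n=1}^N\ell(g(x_n),y_n)\Big\}.
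$$

The supremum is taken after the path is drawn. Hence $\mathrm{Reg}_N/N$ bounds the excess risk for every mechanism generating the outputs. This includes the model of Zhang and Tao (2013), in which inputs and outputs jointly form a Lévy process. For classification we use the absolute loss $|\hat y-y|$, which is the probability of a mistake when $1$ is predicted with probability $\hat y$.

We measure prediction error directly because the empirical risk of one path does not concentrate. For example, if $X$ is a Brownian motion, then $\mathrm E\sin X_t=0$ for all $t$. Yet the average of $\sin X_t$ over a fine grid in $[T_1,T_2]$ tends to a nondegenerate random variable. Steps (23) and (26) of Zhang and Tao (2013) treat the samples as independent, so their bounds do not apply to a single path. We do not use them.

## 3. Exchangeable Increments and Translation-Invariant Classes

This section introduces the two structural properties that we need and recalls two standard tools.

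### 3.1 Exchangeable Increments

**Definition 1** *A random sequence $x_0,\dots,x_N$ has exchangeable increments if the joint law of $\xi_n:=x_n-x_{n-1}$, $1\le n\le N$, is invariant under permutations.*

A sampled Lévy process has this property whenever the spacings $t_n-t_{n-1}$ are exchangeable and independent of the process. Examples are regular grids of any mesh, Poisson times and ordered uniform times. On a regular grid, bridges and mixtures of Lévy processes also have it (see Kallenberg, 1973). Nothing is assumed about $x_0$.

### 3.2 Translation-Invariant Classes

**Definition 2** *Write $h^s:=h(s+\cdot)$. A class $\mathcal H$ is translation invariant if $h^s\in\mathcal H$ for all $h\in\mathcal H$ and $s\in\mathbb R^I$. Its growth function $\Pi(k)$ is the largest number of distinct restrictions of its members to a set of at most $k$ points.*

Examples include halfspaces, polynomial threshold functions of a given degree, decision trees of a given size, and networks of a given architecture with unrestricted biases. Any other class can be replaced by the class of all its translates.

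We assume that classes are parametrized by a Polish space with jointly Borel evaluation. All rules and events below are then universally measurable. The pseudo-dimension of $\mathcal G$ is the VC dimension of the sets $\{(x,u):g(x)\ge u\}$, $g\in\mathcal G$.

We use the following results.

- *Sauer's lemma* (Sauer, 1972). A binary class of VC dimension at most $d$ has $\Pi(k)\le(k+1)^d$, and $\Pi(k)\le(ek/d)^d$ for $k\ge d\ge1$.
- *Exponential weights* (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2 and Section 3.3). Given $M$ experts and a $[0,1]$-valued loss that is convex in the prediction, one can guarantee regret at most $\sqrt{(N/2)\ln M}$ against the best expert. For the square loss on $[0,1]$, one can guarantee $2\ln M$.

## 4. Deviation Inequalities and Symmetrization Inequalities

We now show that most pieces of the path can be predicted with the help of an earlier piece.

### 4.1 Preliminaries

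#### 4.1.1 Notations

Fix $N\ge3$, $0<\delta<1$, and a nonempty class $\mathcal H$ whose set of values $\mathcal A$ is finite.

**(D1)** Put $r:=\lceil\log_2N\rceil$ and $L:=\ln\big(14N^3\,\Pi(N^2)/\delta\big)$. Note that $2\le r\le\min\{L,N\}$.

**(D2)** A *block* of length $m$ is a sequence $b=(b(1),\dots,b(m))$ of increments. Put

$$
h[b]:=\big(h(b(1)+\dots+b(j))\big)_{j=1}^m,\qquad \mathcal H[b]:=\{h[b]:h\in\mathcal H\}.
$$

**(D3)** Let $c$ be a second block of length $m$, called a *ghost*, and put

$$
b|_jc:=(b(1),\dots,b(j),c(j+1),\dots,c(m)).
$$

Among the vectors of $\mathcal H[b|_jc]$ that begin with $y_{<j}$, let $q_{c,j}(a\mid b,y_{<j})$ be the proportion whose $j$th entry is $a$. If there are no such vectors, use the uniform distribution on $\mathcal A$. This forecast uses only the first $j$ entries of $b$. Put

$$
Q_c(y\mid b):=\prod_{j=1}^mq_{c,j}(y_j\mid b,y_{<j}),\qquad W(c;b,h):=-\ln Q_c(h[b]\mid b).
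$$

**(D4)** The ghost $c$ *explains* $(b,h)$ if $W(c;b,h)\le4rL$. This property depends on $h$ only through $h[b]$.

The forecast in (D3) is a form of random playout (Rakhlin et al., 2012). For i.i.d. inputs, Wu et al. (2024) also draw playouts from past observations.

#### 4.1.2 Conditions

**(C1)** The sequence $x_0,\dots,x_N$ has exchangeable increments.

**(C2)** The class $\mathcal H$ is translation invariant.

### 4.2 Deviation Inequalities

We begin with a fixed target.

**Lemma 3** *Let $b,c_1,\dots,c_k$ be random blocks of length $m$ whose $(k+1)m$ entries are exchangeable. For every fixed $h\in\mathcal H$,*

$$
\mathrm EW(c_1;b,h)=\mathrm E\ln|\mathcal H[b]|,\qquad \mathrm E\prod_{i=1}^kW(c_i;b,h)\le k!\,(\ln\Pi(m))^k.
$$

The next inequality is uniform over the class. The target may therefore depend on the ghosts.

**Theorem 4** *Let $\mathbf P,\mathbf F,\mathbf S$ be three lists, each of $w$ random blocks of length $m$, with $3wm\le N$. Suppose that all $3wm$ entries are exchangeable. With probability at least $1-4N\Pi(N)e^{-L}$, the following holds for every $h\in\mathcal H$: for all but at most $10L$ blocks $b$ of $\mathbf F$, some block of $\mathbf P$ explains $(b,h)$.*

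We will take $\mathbf P$ from the past and $\mathbf F$ from the future. The spare list $\mathbf S$ is needed only in the proof.

### 4.3 Symmetrization Inequality

Theorem 4 leaves a few exceptional future blocks at each position of the path. We must rule out that the block which actually comes next is usually one of them.

Cut the increments into consecutive blocks $b_1,\dots,b_n$ of length $m$, where $n=\lfloor N/m\rfloor$, and put $s_i:=x_{im}-x_0$. For $i<j$, define

$$
f_h(i,j):=\mathbf 1\{\text{none of }b_1,\dots,b_i\text{ explains }(b_j,h^{s_i})\}.
$$

For $k\ge1$, let $n_k:=\lfloor n/k\rfloor$ and $J_a:=\{ak+1,\dots,(a+1)k\}$ for $0\le a<n_k$. Define

$$
\Phi_k(a,p):=\frac1k\sum_{i\in J_a}\sum_{j\in J_{a+p}}f_h(i,j),\qquad A_k(h):=\sum_{a=1}^{n_k-2}\Phi_k(a,1),
$$

where empty sums are zero. Thus $A_1(h)=\sum_{i=2}^{n-1}f_h(i,i+1)$ counts actual failures. The quantity $A_k(h)$ counts failures when the next block is replaced by one about $k$ places ahead.

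**Theorem 5** *Assume (C1) and (C2), and fix $m,k\ge1$. With probability at least $1-14N\Pi(N^2)e^{-L}$, every $h\in\mathcal H$ satisfies*

$$
A_k(h)\le\Big(1+\frac1r\Big)A_{2k}(h)+23rL.
$$

Classical symmetrization exchanges a sample with an independent copy. Here that would move the entire later path. We instead exchange increments within the path, which preserves the later positions, as in the zero–one law of Hewitt and Savage (1955). Iterating over $k$ gives the following.

**Corollary 6** *Assume (C1) and (C2). With probability at least $1-\delta$, the following holds for all $m\in\{2,4,\dots,2^r\}$ and all $h\in\mathcal H$. For all but at most $41r^2L$ indices $i\le n$, the pair $(b_i,h^{s_{i-1}})$ is explained by one of $b_1,\dots,b_{i-1}$.*

## 5. Risk Bounds of Online Learning Processes

The risk bounds rest on a stochastic sequential cover in the sense of Wu et al. (2023).

**Definition 7** *An expert is a sequence of maps $v_n(x_0,\dots,x_n)$, $1\le n\le N$. A family $\mathcal E$ of experts covers $\mathcal H$ on a path if, for every $h\in\mathcal H$, some $v\in\mathcal E$ has $v_n(x_0,\dots,x_n)=h(x_n)$ for all $n$.*

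**Theorem 8** *Assume (C2). There is a family $\mathcal E$ of experts, depending only on $\mathcal H$, $N$ and $\delta$, such that*

$$
\ln|\mathcal E|\le415\,r^4L^2,
$$

*and, for every process satisfying (C1), $\mathcal E$ covers $\mathcal H$ with probability at least $1-\delta$.*

Aggregating these experts gives the risk bounds.

**Theorem 9** *Let $\mathcal G$ be a translation-invariant class of $[0,1]$-valued functions with pseudo-dimension at most $d$, where $d\ge1$. Put*

$$
\Gamma:=415\,\lceil\log_2N\rceil^4\big(9d\ln N+\ln(1/\delta)\big)^2.
$$

*In each case below there is a learner whose bound holds with probability at least $1-\delta$ for every process satisfying (C1).*

*(a) If $\mathcal G$ is binary, then for all $g\in\mathcal G$ simultaneously, the learner makes at most $2\Gamma$ mistakes on the outputs $y_n=g(x_n)$.*

*(b) If $\ell$ is convex and $\lambda$-Lipschitz in the prediction, then $\mathrm{Reg}_N\le\sqrt{N\Gamma/2}+\lambda$.*

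*(c) If $\ell$ is the square loss, then $\mathrm{Reg}_N\le2\Gamma+2$.*

To compare with Zhang and Tao (2013), let $\{Y_t\}$ be any measurable output process and put $y_n=Y_{t_n}$. Take $t_0=T_1$, and let $t_1<\dots<t_N$ be ordered uniform times in $[T_1,T_2]$, independent of $(X,Y)$. Part (b) with $\delta=1/N$ gives

$$
\frac1N\sum_{n=1}^N\mathrm E\,\ell(\hat y_n,y_n)\le\inf_{g\in\mathcal G}\frac1{T_2-T_1}\int_{T_1}^{T_2}\mathrm E\,\ell(g(X_t),Y_t)\,dt+O\Big(\frac{d\ln^3N}{\sqrt N}+\frac\lambda N\Big).
$$

The first term on the right is the optimal expected risk of their paper. The learner competes with it from one path, and the implied constant is absolute.

## 6. Convergence Analysis

In this section, classes and outputs are binary and $x_n=X_n$. The loss is the absolute loss unless stated otherwise.

### 6.1 Asymptotic Convergence

Define the VC entropy along the path by

$$
H_N:=\mathrm E\ln\big|\{(h(x_1),\dots,h(x_N)):h\in\mathcal H\}\big|.
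$$

**Theorem 10** *Let $\mathcal H$ be translation invariant, of finite or infinite VC dimension. There are learners, one for each $N$ and otherwise depending only on $\mathcal H$, such that for every Lévy process the following are equivalent.*

*(a) $H_N/N\to0$.*

*(b) These learners satisfy $\mathrm E\,\mathrm{Reg}_N/N\to0$.*

*(c) Some learners, which may know the law and the entire input path in advance, satisfy $\mathrm E\,\mathrm{Reg}_N/N\to0$.*

Condition (a) has the form of the criterion of Vapnik and Chervonenkis (1971) for i.i.d. samples. A Hamming ball of radius $\varepsilon N$ has at most $(e/\varepsilon)^{\varepsilon N}$ points. So (a) is equivalent to sublinear growth of the expected logarithm of the empirical $\ell_1$ covering number at every radius. Theorem 10 is thus a necessary and sufficient counterpart to Theorem 13 of Zhang and Tao (2013).

The distribution-free bounds of Theorem 9 fail without translation invariance.

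**Theorem 11** *There is a countable class on $\mathbb R$ of VC dimension one with the following property. For every $N$ and every learner, there are a compound Poisson process with jumps in $(0,1)$ and a target $h$ in the class such that the expected number of mistakes on $y_n=h(x_n)$ is at least $N/3$.*

### 6.2 Rate of Convergence

For unknown i.i.d. inputs, $O(d\log N)$ mistakes suffice (Wu et al., 2023). The same is true for a fixed target along any process of known law (Voitovych et al., 2026). An unknown Lévy process is harder than both.

**Theorem 12** *For every $k\ge1$ there is a translation-invariant class $\mathcal H$ on $\mathbb R$, of VC dimension less than $11k$, such that for every $N$ and every learner the following hold.*

*(a) For some Lévy process and some fixed $h\in\mathcal H$, the expected number of mistakes on $y_n=h(x_n)$ is at least $\min\{N,k^2\}/7$. The same statement holds for the total square loss, with $14$ in place of $7$.*

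*(b) For some Lévy process, $\mathrm E\,\mathrm{Reg}_N\ge\min\{N,k\sqrt N\}/80$.*

*Each of these processes is a unit drift plus a compound Poisson process with jumps in $(0,1)$.*

For $N\ge d^2$, all three bounds of Theorem 9 are therefore optimal over translation-invariant classes of dimension $d$, up to powers of $\log N$.

## 7. Conclusion

A distribution-free VC theory holds along every process with exchangeable increments, provided that the class is translation invariant. Up to logarithmic factors, its optimal rates are the i.i.d. rates with $d^2$ in place of $d$. For a fixed Lévy process, sublinear entropy along the path is the exact condition for learning a translation-invariant binary class.

Several questions remain. We have not determined the powers of the logarithm, and our learner is not computationally efficient. The class in Theorem 12 is built for the purpose, so particular classes such as halfspaces may admit bounds linear in $d$. We also leave open the extension from pseudo-dimension to fat-shattering dimension.

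## Appendix A. Proofs of Lemma 3 and Theorem 4

**Proof of Lemma 3.** For a block $z$, let $V_j(z)$ be the number of vectors in $\mathcal H[z]$ that agree with $h[z]$ in the first $j$ entries. Put $D_j(z):=\ln(V_{j-1}(z)/V_j(z))\ge0$. Then

$$
\sum_{j=1}^mD_j(z)=\ln|\mathcal H[z]|\le\ln\Pi(m),\qquad W(c;b,h)=\sum_{j=1}^mD_j(b|_jc).\tag{1}
$$

The second identity holds because $h[b|_jc]$ and $h[b]$ agree in their first $j$ entries. Since $b|_jc_1$ has the same law as $b$, the first claim follows.

For the second claim we order the times, as in the moment formula of Kac (1949). Permuting the ghosts preserves the joint law, so

$$
\mathrm E\prod_{i=1}^kW(c_i;b,h)\le k!\sum_{j_1\le\dots\le j_k}\mathrm E\prod_{i=1}^kD_{j_i}(b|_{j_i}c_i).
$$

In each summand, exchange the entries of $b$ and $c_k$ after position $j_k$. This preserves the law and leaves the first $k-1$ factors unchanged. The last factor becomes $D_{j_k}(b)$, whose sum over $j_k$ is at most $\ln\Pi(m)$ by (1). Repeating this for $j_{k-1},\dots,j_1$ proves the claim. ∎

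**Proof of Theorem 4.** We use a double-sample argument in the manner of Vapnik and Chervonenkis (1971). By conditioning on the multiset of entries, we may assume that the probability space is finite. We may also assume $w>10L$, so that $r<w/10$. Blocks are counted by their position in the lists, even when they are equal.

*Step 1: a fixed target.* Fix $h\in\mathcal H$ and a block $b$ of $\mathbf S$. By Lemma 3 and Markov's inequality, $r$ specified other blocks of $\mathbf S$ all fail to explain $(b,h)$ with probability at most $r!L^r/(4rL)^r\le4^{-r}$. Let $U$ count the other blocks of $\mathbf S$ that fail. Then

$$
\mathrm E\binom Ur\le4^{-r}\binom{w-1}r.
$$

If fewer than $w/4$ of the other blocks explain $(b,h)$, then $U>3w/4-1$, and

$$
\binom Ur\Big/\binom{w-1}r\ge\Big(\frac{3w/4-r}w\Big)^r\ge2^{-r}.
$$

This event therefore has probability at most $2^{-r}\le1/N$. Since $w\le N/3$, the following holds with probability at least $1/2$:

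$$
\text{for each }b\text{ in }\mathbf S,\text{ at least }w/4\text{ other blocks of }\mathbf S\text{ explain }(b,h).\tag{2}
$$

*Step 2: adding the spare list.* Let $B$ be the event that some $h$ violates the conclusion of the theorem. On $B$, choose such an $h$ as a function of $(\mathbf P,\mathbf F)$. Given these two lists, the entries of $\mathbf S$ are still exchangeable, so Step 1 applies to this $h$. Hence $\Pr(B)\le2\Pr(B')$, where $B'$ is the event that some $h$ both violates the conclusion and satisfies (2).

*Step 3: redistributing the blocks.* Fix the $3w$ blocks and redistribute them uniformly among the three lists. This preserves the law. The relation "$c$ explains $(b,h)$" on these blocks depends only on the values of $h$ at $3wm\le N$ fixed points. So there are at most $\Pi(N)$ such relations. Fix one, and call a block *lonely* if fewer than $w/4$ of the other $3w-1$ blocks explain it.

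Suppose that this relation witnesses $B'$. Then no block of $\mathbf S$ is lonely. The more than $10L$ unexplained blocks of $\mathbf F$ either are all lonely or include one that is not. Accordingly, one of the following occurs:

- there are more than $10L$ lonely blocks, and none lies in $\mathbf S$;
- for some block that is not lonely, none of the other blocks that explain it lies in $\mathbf P$.

A fixed set of $u$ blocks avoids a given list with probability at most $(2/3)^u$. Since $w>10L$ and $2.5\ln(3/2)>1$,

$$
\Pr(B')\le\Pi(N)\big[(2/3)^{10L}+3w(2/3)^{w/4}\big]\le2N\Pi(N)e^{-L}.
$$

Together with Step 2, this proves the theorem. ∎

## Appendix B. Proofs of Theorem 5 and Corollary 6

**Proof of Theorem 5.** Put $C:=\{2,\dots,2n_{2k}-3\}$, which is empty if $n_{2k}\le2$. Splitting each interval of length $2k$ into halves gives

$$
A_{2k}(h)=\sum_{a\in C\text{ even}}\frac{\Phi_k(a,2)+\Phi_k(a,3)}2+\sum_{a\in C\text{ odd}}\frac{\Phi_k(a,1)+\Phi_k(a,2)}2.\tag{3}
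$$

*Boundary terms.* Since $n_k\le2n_{2k}+1$, at most three indices $a\in\{1,\dots,n_k-2\}$ lie outside $C$. For each of them, apply Theorem 4 with $\mathbf P,\mathbf S,\mathbf F$ consisting of the blocks indexed by $J_{a-1},J_a,J_{a+1}$, respectively.

For $i\in J_a$, the list $\mathbf P$ is part of $b_1,\dots,b_i$. Moreover, $h^{s_i}\in\mathcal H$ by (C2). So on the event of Theorem 4 we have $\sum_{j\in J_{a+1}}f_h(i,j)\le10L$ for all such $i$ and all $h$. Hence

$$
\Phi_k(a,1)\le10L.\tag{4}
$$

*Interior terms.* For a residue $\rho$ modulo $4$, let $C_\rho:=\{a\in C:a\equiv\rho\}$ and $U_{\rho,p}:=\sum_{a\in C_\rho}\Phi_k(a,p)$. Six pairs $(\rho,p)$ with $p\in\{2,3\}$ occur in (3). Fix one of them.

Condition on the increments. Independently for each $a\in C_\rho$ and $j\in J_{a+1}$, exchange the blocks $b_j$ and $b_{j+(p-1)k}$ with probability $1/2$. By (C1), the new sequence has the same unconditional law as the old one.

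Let $i\in J_a$ with $a\in C_\rho$. Every exchanged pair lies entirely before $J_a$ or entirely after it. Thus the multiset $\{b_1,\dots,b_i\}$ is unchanged. Since addition is commutative, $s_i$ is unchanged as well. The exchanges therefore do not affect the functions

$$
\phi_a(b):=\frac1k\sum_{i\in J_a}\mathbf 1\{\text{none of }b_1,\dots,b_i\text{ explains }(b,h^{s_i})\}\in[0,1].
$$

It follows that $\Sigma:=U_{\rho,1}+U_{\rho,p}$ is unchanged, while $U_{\rho,1}-U_{\rho,p}$ becomes

$$
\sum_{a\in C_\rho}\sum_{j\in J_{a+1}}\varepsilon_j\big(\phi_a(b_j)-\phi_a(b_{j+(p-1)k})\big)
$$

with independent random signs $\varepsilon_j$. The squares of the coefficients sum to at most $\Sigma$.

The coefficients and $\Sigma$ depend on $h$ only through its values at the points $s_i+b_j(1)+\dots+b_j(l)$. There are at most $n^2m\le N^2$ such points. By Hoeffding's inequality and a union bound, outside an event of probability $\Pi(N^2)e^{-L}$, all $h$ satisfy

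$$
U_{\rho,1}-U_{\rho,p}\le\sqrt{2L\Sigma}\le\frac\Sigma{2r+1}+\frac{(2r+1)L}2.
$$

Rearranging and using $r\ge2$, we obtain

$$
U_{\rho,1}\le\Big(1+\frac1r\Big)U_{\rho,p}+\frac{(2r+1)^2}{4r}L\le\Big(1+\frac1r\Big)U_{\rho,p}+2rL.\tag{5}
$$

This inequality is trivial for $p=1$.

For each $\rho$, average (5) over the two values of $p$ in (3). Then sum over $\rho$ and add the boundary terms (4). This gives

$$
A_k(h)\le\Big(1+\frac1r\Big)A_{2k}(h)+8rL+30L\le\Big(1+\frac1r\Big)A_{2k}(h)+23rL.
$$

The total failure probability is at most $(12N+6)\Pi(N^2)e^{-L}\le14N\Pi(N^2)e^{-L}$. ∎

**Proof of Corollary 6.** Apply Theorem 5 for all $m\in\{2,4,\dots,2^r\}$ and $k\in\{1,2,4,\dots,2^{r-1}\}$. There are $r^2\le N^2$ pairs, so by (D1) the total failure probability is at most $\delta$. Since $A_{2^r}(h)=0$, iteration gives

$$
A_1(h)\le23rL\sum_{l=0}^{r-1}(1+1/r)^l\le23(e-1)r^2L\le40r^2L.
$$

The quantity $A_1(h)$ counts the unexplained blocks among $b_3,\dots,b_n$. The first two blocks add at most $2\le r^2L$. ∎

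## Appendix C. Proofs of Theorems 8 and 9

**Proof of Theorem 8.** We first turn a ghost into finitely many deterministic rules by arithmetic coding, as Wu and Szpankowski (2026) do for their forecaster.

Let $M:=\lceil e^{4rL}\rceil$ and fix an order on $\mathcal A$. A ghost $c$ and a seed $u\in\{0,1/M,\dots,(M-1)/M\}$ define the following rule on a block $b$. Start with the interval $[0,1)$. At step $j$, divide the current interval into half-open pieces in the proportions $q_{c,j}(\cdot\mid b,y_{<j})$, where $y_{<j}$ are the rule's own previous outputs. Output the symbol whose piece contains $u$, and keep that piece.

The rule uses only $b(1),\dots,b(j)$ at step $j$. The interval belonging to a sequence $y$ has length $Q_c(y\mid b)$. If $c$ explains $(b,h)$, the interval belonging to $h[b]$ has length at least $1/M$, so some seed outputs $h[b]$.

A *dyadic interval* is a set $\{(i-1)m+1,\dots,im\}\subseteq\{1,\dots,N\}$ with $m$ a power of two. An *instruction* is one of the following:

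- a single round, together with a symbol to output in that round;
- a dyadic interval of length at least two, an earlier dyadic interval of the same length whose increments serve as the ghost, and a seed.

A set of instructions whose intervals partition $\{1,\dots,N\}$ defines an expert, because each ghost is observed before it is used. Let $\mathcal E$ consist of the experts with at most $83r^3L$ instructions.

By (C2), $|\mathcal A|=\Pi(1)$. The number of instructions, plus one blank for padding, is at most $N^2M+N\Pi(1)+1\le e^{5rL}$. Hence $\ln|\mathcal E|\le83r^3L\cdot5rL=415r^4L^2$.

Suppose that the event of Corollary 6 holds, and fix $h\in\mathcal H$. Call the $i$th dyadic interval of length $m$ *good* if $m=1$ or an earlier block explains $(b_i,h^{s_{i-1}})$. At most $41r^3L$ dyadic intervals are not good.

The maximal good intervals partition $\{1,\dots,N\}$. The dyadic parent of each one either is not good or extends beyond $N$, and the latter happens at most once for each length. So the partition has at most $82r^3L+r+1\le83r^3L$ parts. On each part, some instruction outputs the values $h(x_n-x_0)$. Thus some expert in $\mathcal E$ outputs $h(x_n-x_0)$ for all $n$.

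This holds for every member of $\mathcal H$ at once. Applying it to $h^{x_0}\in\mathcal H$ gives an expert that outputs $h(x_n)$. ∎

**Proof of Theorem 9.** Let $\mathcal H:=\{\lfloor Ng\rfloor/N:g\in\mathcal G\}$, which is translation invariant. The restriction of $\lfloor Ng\rfloor/N$ to $k$ points is determined by $kN$ comparisons of the form $g(x)\ge l/N$. Sauer's lemma gives $\Pi(k)\le(kN+1)^d$. Since $N\ge3$, it follows that $L\le9d\ln N+\ln(1/\delta)$. Theorem 8 therefore provides a cover with $\ln|\mathcal E|\le\Gamma$.

For (a), we have $\mathcal H=\mathcal G$. Predict with the majority of the experts that have not yet erred. Each mistake removes at least half of them, and one is never removed. So there are at most $\log_2|\mathcal E|\le2\Gamma$ mistakes.

For (b) and (c), run exponential weights on $\mathcal E$. Rounding changes the total loss of any $g$ by at most $\lambda$ in (b), and by at most $2$ in (c). ∎

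## Appendix D. Proof of Theorem 10

Clearly (b) implies (c).

**(c) implies (a).** Given the path, let $v$ be the size of a largest shattered subset of $\{x_1,\dots,x_N\}$, and choose one round for each of its points. Let the outputs be independent fair bits. Every learner has expected loss $N/2$.

Choose $h$ to match the outputs in the $v$ chosen rounds, as a function of those outputs only. Its expected loss is $(N-v)/2$. Hence $\mathrm{Reg}_N\ge v/2$, and (c) implies that $v/N\to0$ in probability. By Sauer's lemma, $H_N/N\le\mathrm E[(v/N)\ln(eN/v)]\to0$, where the integrand is zero if $v=0$.

**(a) implies (b).** For each $m$ we construct a rule for noiseless outputs. We then aggregate these rules.

*Step 1: the rule.* Put $k:=16^m$ and $K:=km$. Cut the increments into *epochs* of length $K$, and cut each epoch $z$ into blocks $b_1,\dots,b_k$ of length $m$. At step $j$ of a block $i\ge2$, rule $m$ predicts the more probable label under

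$$
\frac1{i-1}\sum_{i'<i}q_{b_{i'},j}(\cdot\mid b_i,y_{<j}),
$$

where $y$ denotes the outputs in the current block. It predicts $0$ in ties, in the first block of each epoch, and in a final incomplete epoch. Let $\Psi(z,h)\in[0,K]$ be its number of mistakes in an epoch $z$ with outputs $h[z]$.

Put $\psi(c;b,y):=\sum_j\big(1-q_{c,j}(y_j\mid b,y_{<j})\big)\in[0,m]$. Since $1-q\le-\ln q$, we have $\psi(c;b,h[b])\le W(c;b,h)$. The number of mistakes in block $i\ge2$ is at most $\frac2{i-1}\sum_{i'<i}\psi(b_{i'};b_i,y)$.

*Step 2: one epoch and one target.* For $2\le i\le k-1$, let

$$
\Delta_i:=\max_{y\in\{0,1\}^m}\Big|\frac1{i-1}\sum_{i'<i}\psi(b_{i'};b_i,y)-\frac1{k-i}\sum_{i'>i}\psi(b_{i'};b_i,y)\Big|.
$$

Fix $z$ and $h$, and permute the entries of $z$ by a uniform permutation $\pi$. In the mistake bound for block $i$, replace the earlier ghosts by the later ones, at a cost of $2\Delta_i$. Given the first $i-1$ blocks, the translate of $h$ that labels block $i$ is a fixed member of $\mathcal H$, and the remaining entries are exchangeable. The identity in Lemma 3 then gives

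$$
\mathrm E_\pi\Psi(\pi z,h)\le\Theta(z):=2m+2\,\mathrm E_\pi\sum_{i=2}^{k-1}\big(\ln|\mathcal H[b_i]|+\Delta_i\big),\tag{6}
$$

where the blocks are those of $\pi z$. The right side does not depend on $h$.

Now let $z$ consist of i.i.d. increments of the process. Given $b_i$, the two averages in $\Delta_i$ have i.i.d. terms with the same mean and with standard deviation at most $m/2$. Bounding the maximum over $y$ by the sum gives

$$
\mathrm E\Delta_i\le2^{m-1}m\big((i-1)^{-1/2}+(k-i)^{-1/2}\big).
$$

Consequently,

$$
\frac{\mathrm E\Theta}K\le\frac2k+\frac{2H_m}m+\frac{2^{m+2}}{\sqrt k}\le\frac{2H_m}m+5\cdot2^{-m}.\tag{7}
$$

*Step 3: all targets.* Condition on the $n=\lfloor N/K\rfloor$ complete epochs, and permute each by an independent uniform permutation. This preserves the unconditional law of the path and the starting point of every epoch.

Every point that can be visited lies on one of the $K!$ paths obtained by applying the same permutation to all epochs. Each of these paths has the original law. Hence the number $\mathcal M$ of restrictions of $\mathcal H$ to their union satisfies $\mathrm E\ln\mathcal M\le K!\,H_N$.

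For each restriction, the mistake counts of the epochs are conditionally independent, lie in $[0,K]$, and have means bounded by (6). By Hoeffding's lemma, the expected maximum of the $\mathcal M$ centered sums is at most $K\sqrt{(n/2)\ln\mathcal M}$. Let $S_{m,N}$ be the largest number of mistakes of rule $m$ over all $h\in\mathcal H$. Jensen's inequality gives

$$
\mathrm ES_{m,N}\le K+n\,\mathrm E\Theta+K\sqrt{nK!\,H_N/2}.
$$

Under (a), this and (7) yield $\limsup_N\mathrm ES_{m,N}/N\le2H_m/m+5\cdot2^{-m}$, which tends to zero as $m\to\infty$. Therefore $S_N:=\max\{1,\min_{m\le N}S_{m,N}\}$ satisfies $S_N/N\to0$ in probability.

*Step 4: arbitrary outputs.* We use the reduction of Ben-David et al. (2009). For $m,s\in\{1,\dots,N\}$, form one expert for each set of at most $s$ rounds. The expert runs rule $m$, reverses the prediction in those rounds, and feeds its own outputs back to the rule. There are at most $(eN/s)^s$ such experts, and they cover $\mathcal H$ whenever $s\ge S_{m,N}$.

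Run exponential weights on each of these $N^2$ families, and again on the $N^2$ resulting learners. The final learner does not depend on the process, and

$$
\mathrm{Reg}_N\le\sqrt{N\ln N}+\sqrt{(N/2)\,S_N\ln(eN/S_N)}.
$$

Bounded convergence gives (b). ∎

## Appendix E. Proofs of Theorems 11 and 12

Both constructions store information about the target in the jump sizes, so that it becomes readable one jump too late. They use secret sharing (Shamir, 1979), in its additive form (Benaloh and Leichter, 1988) and its replicated form (Ito et al., 1987), respectively. Write $[k]:=\{1,\dots,k\}$.

**Proof of Theorem 11.** A *token* is a triple $(k,a,\tau)$, where $a\in[k]$ and $\tau$ assigns a bit $\tau_S$ to each $S\subseteq[k]$ containing $a$. There are countably many tokens. Assign them numbers $\omega(k,a,\tau)\in(0,1)$ that are linearly independent over $\mathbb Q$.

Call $x$ *readable* if $x=\sum_{i=1}^jp_i\,\omega(k,a_i,\tau^i)$ with $j\ge0$, positive integers $p_i$, and $a_1<\dots<a_j$. The tokens in this sum are determined by $x$. Let $v(x)$ be the binary word of length $j$ whose $i$th letter is $\sum_{l\le i}\tau^l_{\{a_1,\dots,a_i\}}$ modulo $2$. For a finite binary word $s$, put $h_s(x)=1$ if $x$ is readable and $v(x)1$ is a prefix of $s$. Otherwise put $h_s(x)=0$.

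If $h_s(x)=h_s(x')=1$, then one of $v(x)1$ and $v(x')1$ is a prefix of the other. So, throughout the class, the label $1$ at one of the two points forces the label $1$ at the other. Thus no pair is shattered. The point $0$ is shattered, so the VC dimension is one.

Given $N$, take $k=3N$ and a uniform $s\in\{0,1\}^{k+1}$. Independently for each nonempty $S\subseteq[k]$, choose bits $(\tau_S^a)_{a\in S}$ uniformly subject to their sum being $s_{|S|}$ modulo $2$. Let

$$
X_t=\sum_{a=1}^kP_a(t)\,\omega(k,a,\tau^a),
$$

where the $P_a$ are independent Poisson processes of rate $1/N$.

Condition on the Poisson paths, and suppose that exactly $j$ of them have jumped by time $n$. Then $v(x_n)=s_1\cdots s_j$ and $h_s(x_n)=s_{j+1}$. The $j$ observed tokens miss at least one bit of every set $S$ of size $j+1$. So these tokens and $s_1,\dots,s_j$ are jointly independent of $s_{j+1}$.

If some $P_a$ makes its first jump in $(n-1,n]$, all earlier outputs are among $s_1,\dots,s_j$. The learner's expected loss in round $n$ is then $1/2$. For $n\le N$, such a jump has probability at least

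$$
1-\Big(1-\frac1{eN}\Big)^{3N}\ge1-e^{-3/e}>\frac23.
$$

The expected total loss is thus at least $N/3$. Some fixed choice of $s$ and the tokens attains this bound. ∎

**Proof of Theorem 12.** *Step 1: the class.* A *key* $\sigma$ assigns to every $S\subseteq[k]$ a function $\sigma_S:\mathbb Z\to\{0,1\}$ of period $k$. Its $a$th *share* is $\sigma^a:=(a,(\sigma_S)_{S\ni a})$. Assign numbers $\omega(\cdot)\in(0,1)$ to the finitely many possible shares, so that together with $1$ they are linearly independent over $\mathbb Q$. Define the cone

$$
C_\sigma:=\Big\{t+\sum_{a=1}^kp_a\,\omega(\sigma^a):t\in\mathbb Z,\ p_a\in\mathbb Z_{\ge0}\Big\}.
$$

For $x\in C_\sigma$ with coordinates $(t,p)$, put $S(x):=\{a:p_a=0\}$ and $h_\sigma(x):=\sigma_{S(x)}(t)$. Outside $C_\sigma$, put $h_\sigma=0$. Let $\mathcal H$ consist of all translates of all $h_\sigma$.

*Step 2: the VC dimension.* Let $V$ be a finite nonempty subset of a translated cone $z+C_\sigma$, with coordinates taken relative to $z$. Call $a$ *visible* if $p_a$ is not constant on $V$. Differences of points of $V$ have unique rational expansions. Hence $V$ alone determines the visible indices, their shares, and all coordinate differences between its points.

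Choose $V_0\subseteq V$ with $|V_0|\le2k$, containing a minimizer and a maximizer of each $p_a$. Any translated cone that contains $V_0$ has the same shares at the visible indices. Relative to that cone, all points of $V$ therefore have integer coordinates, which differ from the old ones by constants. Each new coordinate $p_a$ attains its minimum on $V_0$, where it is nonnegative. So that cone contains all of $V$. It follows that the translated cones have VC dimension at most $2k$.

Given $V$, the labels on $V$ are determined by three pieces of data:

1. the value of $t$ modulo $k$ at one point of $V$;
2. the set $B:=\{a:\min_Vp_a=0\}$, which determines every $S(x)$;
3. the function $\sigma_{S_0}$, where $S_0$ is the set of indices in $B$ that are not visible.

Indeed, if $S(x)$ contains a visible index, then $\sigma_{S(x)}$ is part of a known share. Otherwise $S(x)=S_0$. Each $V$ therefore carries at most $k4^k\le8^k$ labelings.

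On any $11k$ points, Sauer's lemma allows at most $(11e/2)^{2k}$ intersections $V$ with a translated cone, and the labels outside $V$ are zero. The number of labelings is thus at most $8^k(11e/2)^{2k}<1800^k<2^{11k}$. Hence the VC dimension is less than $11k$.

*Step 3: the process.* Fix an integer $u\ge1$ and a number $0<\gamma\le1/2$. Choose $\sigma$ uniformly, and let

$$
X_t=t+\sum_{a=1}^kP_a(t)\,\omega(\sigma^a),
$$

where the $P_a$ are independent Poisson processes of rate $1/(k^2u)$. Put $S_n:=\{a:P_a(n)=0\}$ and $\beta_n:=h_\sigma(x_n)=\sigma_{S_n}(n)$. Obtain $y_n$ by flipping $\beta_n$ independently with probability $1/2-\gamma$.

Call round $n$ *fresh* if the pair $(S_n,\,n\bmod k)$ has occurred in at most $u-1$ earlier rounds. Every round $n\le ku$ is fresh. Since the sets $S_n$ decrease, a later round is fresh whenever $S_n\ne S_{n-ku}$.

For $ku<n\le k^2u$, each $P_a$ makes its first jump in $(n-ku,n]$ with probability at least $1/(ek)$. So every round $n\le k^2u$ is fresh with probability at least $1-e^{-1/e}>0.3$.

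Condition on the Poisson paths and on all bits of $\sigma$ other than the bit $\beta_n$, which remains uniform. The inputs $x_0,\dots,x_n$ involve only shares $\sigma^a$ with $a\notin S_n$, and none of these contains $\sigma_{S_n}$. In a fresh round, the learner's only information about $\beta_n$ is therefore at most $u-1$ independent noisy copies of it.

*Step 4: part (a).* Take $u=1$ and $\gamma=1/2$, so that $y_n=h_\sigma(x_n)$. In a fresh round, the expected absolute loss is $1/2$ and the expected square loss is at least $1/4$. Summing over $n\le\min\{N,k^2\}$ gives totals of at least $0.15\min\{N,k^2\}$ and $0.075\min\{N,k^2\}$. In each case some fixed $\sigma$ attains the average.

*Step 5: part (b).* Take $u=\lceil N/k^2\rceil$ and $\gamma=1/(8\sqrt u)$. The Kullback–Leibler divergence between the two possible laws of one noisy copy is

$$
2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2.
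$$

For at most $u-1$ copies it is at most $1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence $\mathrm E|\hat y_n-\beta_n|\ge1/4$, conditionally on round $n$ being fresh. It follows that

$$
\mathrm E\sum_{n=1}^N\big(|\hat y_n-y_n|-|\beta_n-y_n|\big)=2\gamma\sum_{n=1}^N\mathrm E|\hat y_n-\beta_n|\ge\frac{0.15\,N}{8\sqrt u}\ge\frac{\min\{N,k\sqrt N\}}{80}.
$$

The last step uses $u\le\max\{1,2N/k^2\}$. The left side is at most the average over $\sigma$ of $\mathrm E\,\mathrm{Reg}_N$, so some fixed $\sigma$ gives (b). ∎

## References

P. L. Bartlett, P. Fischer, and K.-U. Höffgen. Exploiting random walks for learning. In *COLT*, 1994.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In *CRYPTO*, 1988.

M. Blanchard, A. Shetty, and A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.

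N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. *Journal of the ACM*, 71(3), 2024.

E. Hewitt and L. J. Savage. Symmetric measures on Cartesian products. *Transactions of the American Mathematical Society*, 80:470–501, 1955.

M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. In *IEEE Globecom*, 1987.

M. Kac. On distributions of certain Wiener functionals. *Transactions of the American Mathematical Society*, 65:1–13, 1949.

O. Kallenberg. Canonical representations and convergence criteria for processes with interchangeable increments. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 27:23–36, 1973.

V. Kuznetsov and M. Mohri. Learning theory and algorithms for forecasting non-stationary time series. In *NIPS*, 2015.

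A. Lazaric and R. Munos. Hybrid stochastic-adversarial on-line learning. In *COLT*, 2009.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: Stochastic, constrained, and smoothed adversaries. In *NIPS*, 2011.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *NIPS*, 2012.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

A. Shamir. How to share a secret. *Communications of the ACM*, 22:612–613, 1979.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

S. Voitovych, A. Shetty, N. Golowich, and A. Rakhlin. Learning with simulators: No regret in a computationally bounded world. arXiv:2606.13576, 2026.

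C. Wu and W. Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d. features. arXiv:2611.00788, 2026.

C. Wu, M. Heidari, A. Grama, and W. Szpankowski. Expected worst case regret via stochastic sequential covering. *Transactions on Machine Learning Research*, 2023. arXiv:2209.04417.

C. Wu, J. Sima, and W. Szpankowski. Oracle-efficient hybrid online learning with unknown distribution. In *COLT*, 2024.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22:94–116, 1994.

C. Zhang and D. Tao. Risk bounds of learning processes for Lévy processes. *Journal of Machine Learning Research*, 14:351–376, 2013.
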